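\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{Additive Margin Conditions for Target Profits in Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A service provider who does not know the distribution of user demands may seek a menu in which the $k$th quality earns a target profit and is a best choice for every user within distance $m_k$ of some nominal demand. Ganesan gave sufficient conditions for this when demands are scalar. Under single crossing, we replace them by necessary and sufficient conditions. Our main result treats demands in $\mathbb{R}^d$ and unordered qualities: the menu exists if each quality, offered \emph{alone}, could be sold at its target price to a whole ball of demands of radius $R$. We may take $R=M:=\sum_k m_k$ for budgets that are affine in the demand (in any norm) and for budgets with convex preference sets (in the Euclidean norm). For $C^4$ budgets satisfying a twist condition on a convex body of qualities, and small $M$, we may take $R=M+O(M^2)$ in any norm, uniformly in the number and spacing of the qualities. In the worst case the term $M$ cannot be reduced, and neither the quadratic term nor the twist condition can be dropped.
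\end{abstract}

\noindent\textbf{Key words:} Price discrimination, target profits, satisfaction margins, multidimensional screening.

\section{Introduction}\label{intro}

A provider that sells a service at several qualities must choose prices under which users sort themselves among those qualities. If the distribution of demands is unknown, expected profit cannot be computed, and it is natural to prescribe instead a profit for each sale. Since demands are seldom known exactly, each quality should also attract a whole neighbourhood of the demand for which it was designed. The radius of this neighbourhood is its satisfaction margin.

The two requirements compete. A high price confines a quality to users with large budgets, and there its neighbourhood must find room beside those of the other qualities. In this paper we ask how much room is needed. We consider both scalar demands and demands with several components, such as rate, delay and reliability, for which neither the users nor the qualities have a natural order.

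\subsection*{Related Work}
The model is due to Ganesan~\cite{gan}, who proved two sufficient conditions for scalar demands under single crossing. The first concerns given user types and needs concave budgets and convex costs. The second concerns given qualities with satisfaction margins, and it deteriorates without bound as two qualities approach each other. We know of no later improvement of either condition. Pricing by indifference between adjacent qualities, which we use for scalar demands, is classical~\cite{mussa,maskin} and was applied to spectrum trading in~\cite{gao}.

Other work treats targets or uncertain types through expected revenue. Madar\'asz and Prat~\cite{mp} protect a menu against misspecified types by discounting prices, and allow users to switch contracts. Ma, Long and Lu~\cite{ma} study a revenue target for one product under an ambiguous distribution. For multidimensional types, related forms of single crossing and of the twist condition appear in~\cite{mm} and~\cite{fkm}, respectively.

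The closest results to our main theorem are geometric. Aurenhammer, Hoffmann and Aronov~\cite{aha} construct power diagrams whose cells have prescribed masses, whereas we need cells that contain balls of prescribed radii. Extending Bang's plank theorem for balls~\cite{bang}, Kadets~\cite{kadets} showed that convex bodies covering a Euclidean ball have inradii summing to at least its radius. Akopyan and Karasev~\cite[Corollary 3.3]{ak} proved the analogue in every norm for partitions defined by affine functions. These results concern convex cells and involve no budget or profit constraints. For a nonlinear budget, the set of users choosing a given quality need not be convex.

\subsection*{Our contributions}
For scalar demands with single crossing, we make both theorems of~\cite{gan} exact. Theorem~\ref{thm_dem} treats given user types with differentiable budgets and costs, without concavity or convexity. Theorem~\ref{thm_qual} determines all achievable profit-satisfaction margins for $L$ given qualities. In the design example of~\cite{gan}, it enlarges the satisfaction margin by a factor of at least about $4L/3$. These two results use standard tools.

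Our main result is Theorem~\ref{thm_main}, for demands of any dimension. It reduces the design of the whole menu to $L$ separate problems, each with one quality and one margin $R$. For affine budgets, and for convex preference sets in the Euclidean norm, $R$ is the sum $M$ of the margins. For $C^4$ budgets with a twist condition and small $M$, it is $M+O(M^2)$, with a constant independent of the quality profile. The prices are explicit in the affine and smooth cases. The proof also extends the inequality of~\cite{ak} for normed balls to curved cells, with a quadratic error. Our condition for vector demands is not necessary for every profile, but Theorem~\ref{thm_sharp} shows that it is sharp in the worst case, up to the constant in the quadratic term.

Section~\ref{sec2} deals with a given demand profile, Section~\ref{sec3} with a given quality profile, and Section~\ref{sec4} with vector demands.

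\section{Exact target profits with given demand profile}\label{sec2}
Quality $s>0$ costs $C(s)$ to provide, and the provider wants a profit $B(s)$ from it. A user of type $k\in\{1,\ldots,L\}$ will pay at most $P_k(s)$. Put $G:=C+B$. As in~\cite{gan}, we call $B$ \emph{achievable} if there are qualities $0<s_1<\cdots<s_L$ and prices $0<p_1<\cdots<p_L$ with
\begin{equation}\label{dem_def}
P_k(s_k)\geq p_k\geq G(s_k)\quad\text{and}\quad P_k(s_k)-p_k\geq P_k(s_l)-p_l\quad\text{for all }k,l.
\end{equation}

\begin{Theorem}\label{thm_dem}
Suppose that each $P_k$ is continuous on $[0,\infty)$ with $P_k(0)=0$. Suppose also that on $(0,\infty)$ the functions $G$ and $P_k$ are differentiable and $0<P_1'<\cdots<P_L'$. Then $B$ is achievable if and only if $P_1(x)\geq G(x)$ for some $x>0$.
\end{Theorem}
Theorem 1 of~\cite{gan} gives sufficiency under the further assumptions that the $P_k$ are strictly concave, that $C$ and $B$ are increasing, convex and zero at the origin, and that $P_L<G$ somewhere.

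\subsection*{Proof of Theorem~\ref{thm_dem}}
For necessity take $x=s_1$. For sufficiency choose $x>0$ with $P_1(x)\geq G(x)$, with strict inequality if that is possible. For $h>0$ put $s_k:=x+(k-1)h$ and
\[
p_1:=P_1(x),\qquad p_k:=p_{k-1}+P_k(s_k)-P_k(s_{k-1})\quad(k\geq2).
\]
These prices are positive and increasing. When type $k$ moves from $s_{l-1}$ to $s_l$, its saving changes by $(P_k-P_l)(s_l)-(P_k-P_l)(s_{l-1})$. This is nonnegative for $l\leq k$ and negative for $l>k$. The saving is therefore largest at $s_k$, where it is at least $P_k(x)-P_1(x)\geq0$.

It remains to show that $p_k\geq G(s_k)$ for $k\geq 2$ and small $h$. If $P_1(x)>G(x)$, this follows by continuity. Otherwise $x$ maximizes $P_1-G$, so $G'(x)=P_1'(x)$ and
\[
p_k-G(s_k)=h\sum_{j=2}^k\big(P_j'(x)-P_1'(x)\big)+o(h),
\]
which is positive for small $h$.\qed

\subsection*{Example}
Let $P_k(s)=ks$, $C(s)=\sqrt{s}$ and $B=C/10$. The cost has economies of scale, so the result of~\cite{gan} does not apply. Since $P_1(2)>G(2)$, the target is achievable for every $L$.

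\section{Exact target profits with given quality profile}\label{sec3}
Now the qualities $s_1<\cdots<s_L$ are fixed. Demands lie in $\Theta=[\theta_{low},\theta_{up}]$, and a user with demand $\theta$ has budget $F(\theta,s)$ for quality $s$. We are given profits $\mathbf b=(b_k)$ and positive margins $\mathbf m=(m_k)$, which need not be monotone in $k$. Write
\[
t_k:=C(s_k)+b_k,\qquad M:=\sum_{k=1}^L m_k,
\]
and assume that the target prices $t_k$ are positive. Let $D(x,r)$ be the closed ball with centre $x$ and radius $r$, which here is an interval.

A price vector $p$ is \emph{admissible} if there are nominal demands $\theta_k$ with $D(\theta_k,m_k)\subseteq\Theta$ such that, for all $k,l$ and all $\theta\in D(\theta_k,m_k)$,
\begin{align}
F(\theta,s_k)-p_k&\geq0,\tag{IR}\\
F(\theta,s_k)-p_k&\geq F(\theta,s_l)-p_l.\tag{IC}
\end{align}
The margin $(\mathbf b,\mathbf m)$ is \emph{achievable} if some admissible $p$ has $p_k\geq t_k$ for all $k$. The definition in~\cite{gan} also asks that the $\theta_k$ and the $p_k$ increase. The proof below shows that this is automatic.

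Put $g_1(\theta):=F(\theta,s_1)$ and $g_k(\theta):=F(\theta,s_k)-F(\theta,s_{k-1})$ for $k\geq2$. Also put $a_k:=\theta_{up}-2\sum_{i\geq k}m_i$ for $1\leq k\leq L+1$.

\begin{Theorem}\label{thm_qual}
Suppose that $g_1$ is nondecreasing and that $g_2,\ldots,g_L$ are positive and strictly increasing. Admissible prices exist if and only if $2M\leq\theta_{up}-\theta_{low}$. In that case
\[
p_k^*:=\sum_{j=1}^k g_j(a_j),\qquad 1\leq k\leq L,
\]
is the coordinatewise greatest admissible price vector, so $(\mathbf b,\mathbf m)$ is achievable if and only if $t_k\leq p_k^*$ for every $k$.
\end{Theorem}

Let us compare this with Theorem 2 of~\cite{gan}. The hypotheses there include that $F_\theta$, $F_s$ and $F_{\theta s}$ are positive and continuous, that $F_s\geq C'$, that $F(\theta_{low},s_1)\geq t_1$ and that the $b_k$ increase. With $\epsilon_j:=\sup_\theta F_\theta(\theta,s_{j-1})$ and $\delta_j:=\inf_\theta g_j'(\theta)$, its sufficient condition reads
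\begin{equation}\label{old}
2M+\sum_{j=2}^L\frac{2\epsilon_j(m_j+m_{j-1})+b_j-b_{j-1}}{\delta_j}<\theta_{up}-\theta_{low}.
\end{equation}
Under the same hypotheses, Theorem~\ref{thm_qual} shows that
\[
2M+\max_{2\leq j\leq L}\frac{b_j-b_{j-1}}{\delta_j}\leq\theta_{up}-\theta_{low}
\]
already suffices. Indeed, this gives $g_1(a_1)\geq t_1$ and, for $j\geq2$,
\[
g_j(a_j)\geq g_j(\theta_{low})+\delta_j(a_1-\theta_{low})\geq C(s_j)-C(s_{j-1})+b_j-b_{j-1}=t_j-t_{j-1}.
\]

\subsection*{Example}
As in~\cite{gan}, take $s_k=k\delta$, $b_k=bs_k$, $m_k=ms_k$, $C(s)=cs$ and $F(\theta,s)=\beta\theta s$, with $\theta_{low}$ and all constants positive. Then $t_k=kt_1$ and $p_k^*\geq kp_1^*$, so only the first target matters. The achievable region is exactly
\[
m\delta L(L+1)\leq\theta_{up}-\max\{\theta_{low},(c+b)/\beta\}.
\]
The theorem of~\cite{gan} needs $c+b\leq\beta\theta_{low}$ together with~(\ref{old}), which becomes
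\[
m\delta\,\frac{4L^3+2L}{3}+\frac{(L-1)b}{\beta}<\theta_{up}-\theta_{low}.
\]
Where that theorem applies, the true largest $m$ exceeds its bound by a factor of at least $(4L^2+2)/(3L+3)$.

\subsection*{Proof of Theorem~\ref{thm_qual}}
Let $p$ be admissible. For $k\geq2$, condition (IC) gives
\[
g_k(\theta_{k-1}+m_{k-1})\leq p_k-p_{k-1}\leq g_k(\theta_k-m_k).
\]
Hence $p_{k-1}<p_k$ and $\theta_{k-1}+m_{k-1}\leq\theta_k-m_k$. The intervals thus lie in $\Theta$ in increasing order with disjoint interiors, so $\theta_{low}\leq\theta_k-m_k\leq a_k$. For $k=1$ this gives $2M\leq\theta_{up}-\theta_{low}$. It also gives $p_k-p_{k-1}\leq g_k(a_k)$ and, by (IR), $p_1\leq g_1(a_1)$. Summing, we get $p_k\leq p_k^*$.

Conversely, suppose $2M\leq\theta_{up}-\theta_{low}$ and put $\theta_k:=a_k+m_k$. For $\theta$ in $D(\theta_k,m_k)=[a_k,a_{k+1}]\subseteq\Theta$ we have
\[
F(\theta,s_l)-p_l^*=\sum_{j=1}^l\big(g_j(\theta)-g_j(a_j)\big).
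\]
The terms with $j\leq k$ are nonnegative and the others are nonpositive. The sum is therefore largest, and nonnegative, at $l=k$. So $p^*$ is admissible.\qed

\section{Target profits with vector demands}\label{sec4}
Let $\Theta\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. The balls $D(x,r)$ now refer to an arbitrary norm $\|\cdot\|$, whose dual norm is $\|q\|_*:=\max_{\|u\|\leq1}\langle u,q\rangle$. We write $|\cdot|$ for the Euclidean norm and fix $\alpha\geq1$ with $\alpha^{-1}|y|\leq\|y\|\leq\alpha|y|$ for all $y$.

The qualities $s_1,\ldots,s_L$ are arbitrary distinct points of a set $S\subseteq\mathbb R^n$, and $F(\theta,s)$ is continuous in $\theta$. Admissibility and achievability are defined by (IR) and (IC) as in Section~\ref{sec3}. If $\Theta$ contains a ball of radius $R$, let
\[
V(R,s):=\max_{D(x,R)\subseteq\Theta}\ \min_{\theta\in D(x,R)}F(\theta,s).
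\]
This is the highest price at which quality $s$, offered alone, is bought by a whole ball of radius $R$. By (IR), a necessary condition for achievability is
\begin{equation}\label{nec}
C(s_k)+b_k\leq V(m_k,s_k)\quad\text{for all }k.
\end{equation}

We consider three classes of budgets, each with a constant $K$.
\begin{itemize}
\item[$(c1)$] $F(\cdot,s)$ is affine for every $s\in S$. Here $K:=0$.
\item[$(c2)$] The norm is Euclidean, and the preference sets $\{\theta\in\Theta:F(\theta,s)-F(\theta,s')\geq c\}$ are convex for all $s,s'\in S$ and $c\in\mathbb R$. Here $K:=0$.
\item[$(c3)$] $S$ is a convex body, $F$ is $C^4$ on a neighbourhood of $\Theta\times S$, and for some $\gamma>0$ the \emph{twist condition}
\begin{equation}\label{twist}
|\nabla_\theta F(\theta,s)-\nabla_\theta F(\theta,s')|\geq\gamma|s-s'|
\end{equation}
holds for all $\theta\in\Theta$ and $s,s'\in S$. Here $K:=3(\alpha\Lambda/\gamma)^3$, where $\Lambda$ bounds on $\Theta\times S$ the Euclidean operator norms of the multilinear forms $\partial_\theta^i\partial_s^jF$ for $i\in\{1,2\}$ and $j\in\{0,1,2\}$.
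\end{itemize}
Both $(c2)$ and~(\ref{twist}) extend the scalar single crossing condition $F_{\theta s}>0$. The constant $K$ does not depend on $L$, on the qualities chosen from $S$, or on the margins.

\begin{Theorem}\label{thm_main}
Suppose that one of $(c1)$--$(c3)$ holds and that $\Theta$ contains a ball of radius $R$. If
\begin{equation}\label{main}
\sum_{k=1}^L m_k\leq R-KR^2\qquad\text{and}\qquad C(s_k)+b_k\leq V(R,s_k)\ \text{ for all }k,
\end{equation}
then $(\mathbf b,\mathbf m)$ is achievable.
\end{Theorem}

Under $(c1)$ or $(c2)$, the necessary condition~(\ref{nec}) therefore becomes sufficient when each $m_k$ is replaced by $M$. Under $(c3)$ the same holds with $M+4KM^2$, provided $4KM\leq1$. For larger $M$, case $(c3)$ gives nothing.

In particular, for small $M$ all qualities can be priced simultaneously within $O(M)$ of the most that any user would pay. To see this, let $\Theta$ have inradius $\varrho$ and let each $F(\cdot,s)$ be $\ell$-Lipschitz. Shrinking an inscribed ball towards a maximizer of $F(\cdot,s)$ gives
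\[
V(R,s)\geq\max_{\theta\in\Theta}F(\theta,s)-\ell\,\mathrm{diam}(\Theta)\,R/\varrho .
\]

The next result shows that Theorem~\ref{thm_main} leaves little room for improvement.

\begin{Theorem}\label{thm_sharp}
\begin{itemize}
\item[$(i)$] For every $d$, every norm, every $\mathbf m$ and every $0<R<M$, there is an instance with a bilinear budget in which the targets $t_k=V(R,s_k)$ are not achievable.
\item[$(ii)$] Let $\Theta$ be a ball of radius $R$ and let $F$ be any budget satisfying $(c3)$. If $(1-KR/3)M>(1+KR/3)R$, then some choice of $L$ qualities in $S$ has no admissible prices.
\item[$(iii)$] There is a budget that satisfies $(c3)$ on all the max-norm balls $\Theta=[-R,R]^2$, $0<R\leq1$, with a common $K$, and two qualities for which admissible prices with $m_1=m_2$ exist only if $M\leq R-R^2/48$.
\item[$(iv)$] There is a polynomial budget on $\Theta\times S=[0,1]^2$, increasing in both variables but violating~(\ref{twist}), for which some profiles with arbitrarily small $M$ have no admissible prices.
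\end{itemize}
\end{Theorem}

\subsection*{Example}
Let $\Theta=D(x_0,\varrho)$ be a Euclidean ball, let $\Theta$ and $S$ lie in the positive orthant of $\mathbb R^d$, and let $F(\theta,s)=\log(1+\langle\theta,s\rangle)$. Each preference set is defined by a linear inequality, so $(c2)$ holds. Whatever the qualities, $(\mathbf b,\mathbf m)$ is achievable if $M\leq\varrho$ and
\[
C(s_k)+b_k\leq\log\big(1+\langle x_0,s_k\rangle+(\varrho-2M)|s_k|\big)\quad\text{for all }k.
\]
The same inequalities with $m_k$ in place of $M$ are necessary.

For $d$ parallel channels, take $F(\theta,s)=\sum_i\log(1+\theta^{(i)}s^{(i)})$ on $\Theta=S=[0,1]^d$ with the max norm, where superscripts denote coordinates. Then $(c3)$ holds with $\gamma=1/4$. For small $M$, target prices up to $\sum_i\log(1+(1-2R)s_k^{(i)})$ are achievable, where $R=M+4KM^2$.

\subsection*{Proof of Theorem~\ref{thm_main}}
We first separate incentives from profits. Say that $\pi\in\mathbb R^L$ \emph{sorts} a ball $D\subseteq\Theta$ if, for each $k$, the \emph{cell}
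\[
E_k(\pi):=\{\theta\in D:F(\theta,s_k)-\pi_k\geq F(\theta,s_l)-\pi_l\text{ for all }l\}
\]
contains a ball of radius $m_k$. Adding a constant to all the $\pi_k$ leaves the cells unchanged.

The first lemma combines $L$ sorting vectors by a coordinatewise maximum, in the spirit of the lattice property of assignment prices~\cite{ss}.

\begin{Lemma}\label{lem_glue}
If $\Theta$ contains a ball of radius $R$ and every such ball can be sorted, then some admissible $p$ has $p_k\geq V(R,s_k)$ for all $k$.
\end{Lemma}
\begin{proof}
For each $j$, let $D_j$ be a ball attaining $V(R,s_j)$. Let $\pi^j$ sort $D_j$, normalized so that $\pi_j^j=V(R,s_j)$. Define
\begin{equation}\label{price}
p_k:=\max_{1\leq j\leq L}\pi_k^j.
\end{equation}
Then $p_k\geq\pi_k^k=V(R,s_k)$. Fix $k$ and choose $j$ with $p_k=\pi_k^j$. There is a ball of radius $m_k$ in $D_j$ on which, for every $l$,
\[
F(\theta,s_k)-p_k\geq F(\theta,s_l)-\pi_l^j\geq F(\theta,s_l)-p_l.
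\]
This is (IC). For $l=j$ the middle term equals $F(\theta,s_j)-V(R,s_j)$, which is nonnegative on $D_j$. This is (IR).\qed
\end{proof}

It remains to sort a given ball $D=D(x,R)\subseteq\Theta$ when $M\leq R-KR^2$. In cases $(c1)$ and $(c3)$ we use a convex tariff with a kink of size $m_k$ at the $k$th quality. The centres $z_k$ below resemble the sums of vectors used in~\cite{bang,kadets}.

\begin{Lemma}\label{lem_lin}
Let $q_1,\ldots,q_L\in\mathbb R^d$ and $\phi_k:=\sum_i m_i\|q_k-q_i\|_*$. There are vectors $z_k$ with $\|z_k\|\leq M-m_k$ such that
\[
\langle z_k+v,q_l-q_k\rangle\leq\phi_l-\phi_k\qquad\text{for all }k,l\text{ and all }\|v\|\leq m_k.
\]
\end{Lemma}
\begin{proof}
Choose $u_{ki}$ with $\|u_{ki}\|\leq1$ and $\langle u_{ki},q_k-q_i\rangle=\|q_k-q_i\|_*$, and put $z_k:=\sum_{i\neq k}m_iu_{ki}$. Since $\|q_l-q_i\|_*\geq\langle u_{ki},q_l-q_i\rangle$, we have
\begin{align*}
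\phi_l-\phi_k&=m_k\|q_l-q_k\|_*+\sum_{i\neq k}m_i\big(\|q_l-q_i\|_*-\|q_k-q_i\|_*\big)\\
&\geq\langle v,q_l-q_k\rangle+\sum_{i\neq k}m_i\langle u_{ki},q_l-q_k\rangle ,
\end{align*}
as required.\qed
\end{proof}

\noindent\emph{Case $(c1)$.} Write $F(x+y,s_k)=F(x,s_k)+\langle y,q_k\rangle$ and set
\begin{equation}\label{pi_lin}
\pi_k:=F(x,s_k)+\phi_k.
\end{equation}
The ball $D(x+z_k,m_k)$ lies in $D(x,M)\subseteq D$, and by Lemma~\ref{lem_lin} it lies in $E_k(\pi)$. So $\pi$ sorts $D$. The existence of $\pi$, without the formula, could also be deduced from~\cite{ak} by the argument of the next case.

\medskip
\noindent\emph{Case $(c2)$.} We use two known results.
\begin{itemize}
\item Kadets' theorem~\cite[Theorem 2.1]{kadets}: if finitely many convex bodies cover a Euclidean ball of radius $R$, their inradii sum to at least $R$.
\item The KKM lemma~\cite{kkm}: if $Z_1,\ldots,Z_L$ are closed subsets of the simplex $\{\lambda\in\mathbb R^L:\lambda\geq0,\ \sum_k\lambda_k=1\}$, and each $\lambda$ in the simplex lies in some $Z_k$ with $\lambda_k>0$, then the $Z_k$ have a common point.
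\end{itemize}
Arguments of the KKM type were used to find prices by Gale~\cite{gale}.

For any $\pi$, the cells are compact and convex and cover $D$. Those with empty interior are nowhere dense, so the remaining cells still cover $D$. Their inradii sum to at least $R\geq M$. Hence some $E_k(\pi)$ contains a ball of radius $m_k$.

Choose $H>\max_{k,l}\max_{\theta\in D}|F(\theta,s_k)-F(\theta,s_l)|$. Let $Z_k$ be the set of $\lambda$ in the simplex for which $E_k(-LH\lambda)$ contains a ball of radius $m_k$. These sets are closed, by continuity and the compactness of $D$, and we have just shown that they cover the simplex. If $\lambda_k=0$, then $E_k(-LH\lambda)$ is empty, because some $\lambda_l$ is at least $1/L$. The KKM lemma therefore gives a point $\lambda\in\bigcap_kZ_k$, and $-LH\lambda$ sorts $D$.

\medskip
\noindent\emph{Case $(c3)$.} As is usual for twisted budgets~\cite{fkm}, we represent a quality by $q(s):=\nabla_\theta F(x,s)$. Put $q_k:=q(s_k)$, and for $\|y\|\leq R$ write
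\[
F(x+y,s)=F(x,s)+\langle y,q(s)\rangle+e(y,s).
\]
The error $e$ moves the boundary of each cell by $O(R^2)$. Enlarging every margin by this amount would cost $O(LR^2)$ in total. To avoid the factor $L$, we show that the error acts on each ball mainly as a displacement, which can be undone by moving its centre. What is left is absorbed by one quadratic term in the tariff, shared by all qualities.

Define
\[
\eta:=\Big(\frac{\alpha\Lambda}{\gamma}\Big)^3R=\frac{KR}{3},\qquad \tau:=\frac{\alpha^2\Lambda^2R^2}{2\gamma^3}.
\]
Our hypothesis reads $M+3\eta R\leq R$, so $\eta<1/3$. Since $|q_k|\leq\Lambda$, we also have
\begin{equation}\label{tau}
\|2\tau q_k\|\leq\eta R.
\end{equation}
With $\phi_k$ and $z_k$ from Lemma~\ref{lem_lin}, we claim that $D$ is sorted by
\begin{equation}\label{pi_smooth}
\pi_k:=F(x,s_k)+(1+\eta)\phi_k+\tau|q_k|^2.
\end{equation}

\emph{Step 1: the displacement.} Taylor's formula in $y$ gives the following bounds, in Euclidean operator norms:
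\begin{equation}\label{taylor}
|\nabla_se|\leq\tfrac12\Lambda|y|^2,\qquad|\partial_s^2e|\leq\tfrac12\Lambda|y|^2,\qquad|\partial_y\nabla_se|\leq\Lambda|y|.
\end{equation}
Let $A_k$ be the $d\times n$ Jacobian matrix of $q$ at $s_k$. Differentiating~(\ref{twist}) at interior points of $S$ and using continuity, we get $|A_kh|\geq\gamma|h|$ for all $h\in\mathbb R^n$. Hence $\Lambda\geq\gamma$, and $N_k:=A_k(A_k^TA_k)^{-1}$ has operator norm at most $1/\gamma$. Define
\[
w_k(y):=N_k\nabla_se(y,s_k),\quad\text{so that}\quad\langle w_k(y),A_kh\rangle=\langle\nabla_se(y,s_k),h\rangle .
\]
By~(\ref{taylor}), $|w_k(y)|\leq\Lambda|y|^2/(2\gamma)$, and $w_k$ has Euclidean Lipschitz constant at most $\alpha\Lambda R/\gamma$ on $D(0,R)$. Passing to the norm $\|\cdot\|$ costs a factor $\alpha^2$, and $\alpha^3\Lambda R/\gamma\leq\eta$. Thus on $D(0,R)$,
\begin{equation}\label{lip}
w_k(0)=0,\qquad\|w_k(y)-w_k(y')\|\leq\eta\|y-y'\|.
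\end{equation}

Now let $h:=s_l-s_k$. Since $S$ is convex, Taylor's formula in $s$ gives $|q_l-q_k-A_kh|\leq\Lambda|h|^2/2$ and
\begin{align}
e(y,s_l)-e(y,s_k)&\leq\langle w_k(y),A_kh\rangle+\frac{\Lambda}{4}|y|^2|h|^2\nonumber\\
&\leq\langle w_k(y),q_l-q_k\rangle+\Big(\frac{\Lambda^2}{4\gamma}+\frac{\Lambda}{4}\Big)|y|^2|h|^2\nonumber\\
&\leq\langle w_k(y),q_l-q_k\rangle+\tau|q_l-q_k|^2.\label{err}
\end{align}
The last line uses $\Lambda\geq\gamma$, $|y|\leq\alpha R$ and $|h|\leq|q_l-q_k|/\gamma$.

\emph{Step 2: the centres.} On $D(0,R)$ consider the map
\[
\Psi_k(y):=(1+\eta)z_k+2\tau q_k-w_k(y).
\]
By~(\ref{tau}),~(\ref{lip}) and $M\leq R$,
\[
\|\Psi_k(y)\|\leq(1+\eta)(M-m_k)+2\eta R\leq M-m_k+3\eta R\leq R-m_k.
\]
So $\Psi_k$ maps $D(0,R)$ into itself, and it is a contraction by~(\ref{lip}). Its fixed point $y_k$ satisfies $\|y_k\|\leq R-m_k$. Therefore $D(x+y_k,m_k)\subseteq D$.

\emph{Step 3: the incentives.} Let $\|y-y_k\|\leq m_k$ and put
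\[
v:=\frac{y-y_k+w_k(y)-w_k(y_k)}{1+\eta}.
\]
Then $\|v\|\leq m_k$ by~(\ref{lip}), and the fixed point equation gives
\[
y+w_k(y)=(1+\eta)(z_k+v)+2\tau q_k.
\]
By~(\ref{err}) and Lemma~\ref{lem_lin}, for every $l$,
\begin{align*}
&\big(F(x+y,s_l)-F(x,s_l)\big)-\big(F(x+y,s_k)-F(x,s_k)\big)\\
&\qquad\leq\langle y+w_k(y),q_l-q_k\rangle+\tau|q_l-q_k|^2\\
&\qquad\leq(1+\eta)(\phi_l-\phi_k)+2\tau\langle q_k,q_l-q_k\rangle+\tau|q_l-q_k|^2\\
&\qquad=(1+\eta)(\phi_l-\phi_k)+\tau\big(|q_l|^2-|q_k|^2\big).
\end{align*}
In view of~(\ref{pi_smooth}), this says that $x+y\in E_k(\pi)$. So $\pi$ sorts $D$.

In all three cases, Lemma~\ref{lem_glue} now completes the proof.\qed

\medskip
The proof is constructive in cases $(c1)$ and $(c3)$. Once the $L$ balls attaining $V(R,s_j)$ are known, the prices are given by~(\ref{price}) together with~(\ref{pi_lin}) or~(\ref{pi_smooth}). This takes $O(L^2)$ evaluations of $F$ and $\nabla_\theta F$ and $O(L^3)$ evaluations of the dual norm.

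The proof also gives the extension of~\cite{ak} mentioned in the introduction. Under $(c3)$, for \emph{any} price vector $p$ and any ball $D\subseteq\Theta$ of radius $R$, the inradii $r_k$ of the cells $E_k(p)$ satisfy
\[
\sum_{k=1}^L r_k\geq R-KR^2,
\]
where $r_k:=0$ for an empty cell. Otherwise we could choose $m_k>r_k$ with $M\leq R-KR^2$, and a vector $\pi$ that sorts $D$. For $k$ minimizing $p_k-\pi_k$ we have $E_k(\pi)\subseteq E_k(p)$, so $r_k\geq m_k$, a contradiction.

\subsection*{Proof of Theorem~\ref{thm_sharp}}
$(i)$ Take $F(\theta,s)=\langle\theta,s\rangle$, $\Theta=D(x_0,\varrho)$ and $s_k=kv$, where $\|v\|_*=1$ and $\langle x_0,v\rangle>\varrho\geq M$. Budgets depend only on $\langle\theta,v\rangle$, and this functional maps every ball onto an interval of the same radius. By Theorem~\ref{thm_qual}, every admissible $p$ has
\[
p_1\leq\langle x_0,v\rangle+\varrho-2M<\langle x_0,v\rangle+\varrho-2R=V(R,s_1).
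\]

$(ii)$ Let $\Theta=D(x,R)$ and $\eta=KR/3$. Fix an interior point $s$ of $S$ and a Euclidean unit vector $h\in\mathbb R^n$. Put $g(\theta):=\langle\nabla_sF(\theta,s),h\rangle$ and $\nu:=\|\nabla g(x)\|_*$. Then $\nu\geq\gamma/\alpha$ by~(\ref{twist}), and on $\Theta$ we have
\[
\|\nabla g(\theta)-\nabla g(x)\|_*\leq\alpha^2\Lambda R\leq\eta\nu.
\]
So on any ball of radius $r$ in $\Theta$, the oscillation $\max g-\min g$ lies between $2r(1-\eta)\nu$ and $2r(1+\eta)\nu$.

Take $s_k:=s+k\varepsilon h$. As $\varepsilon\downarrow0$, the quotients $(F(\cdot,s_k)-F(\cdot,s_{k-1}))/\varepsilon$ tend to $g$ uniformly. If admissible prices exist, (IC) shows that the maximum of $g$ on the $(k-1)$th ball is at most its minimum on the $k$th ball plus $o(1)$. The oscillations on the $L$ balls therefore sum to at most the oscillation on $\Theta$ plus $o(1)$. This gives $(1-\eta)M\leq(1+\eta)R+o(1)$, which is false for small $\varepsilon$.

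$(iii)$ Let $g(\theta):=\theta^{(2)}-(\theta^{(1)})^2$ and $F(\theta,s):=s(3+g(\theta))$, with $S=[1,2]$. Then $(c3)$ holds with $\gamma=1$ and with $\Lambda$ independent of $R\leq1$. Take $s_1=1$ and $s_2=2$, and suppose admissible prices exist. The two balls are squares of side $M$. By (IC), every value of $g$ on the first is at most every value of $g$ on the second.

Put $\xi:=R-M$ and $\xi_+:=\max(\xi,0)$. The first square has a point with $|\theta^{(1)}|\leq\xi_+$ and $\theta^{(2)}\geq-\xi$. The second has a point with $|\theta^{(1)}|\geq M/2$ and $\theta^{(2)}\leq\xi$. Hence $2\xi+\xi_+^2\geq M^2/4$. This forces $\xi>0$, and since $\xi\leq1$ it gives $\xi\geq M^2/12$. If $M\geq R/2$, then $\xi\geq R^2/48$. If $M<R/2$, then $\xi>R/2\geq R^2/48$.

$(iv)$ Let $F(\theta,s):=4\theta+4s-s(\theta-s)^2$, whose two partial derivatives are positive on $[0,1]^2$. It violates~(\ref{twist}), since $F_\theta(\theta,\theta)=F_\theta(\theta,0)$. For $L\geq2$ take $s_k:=(k-1)/L$, $m_1:=1/L$ and $m_k:=1/L^2$ for $k\geq2$. Then $M<2/L$.

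Suppose $p$ is admissible and let $k\geq2$. The $k$th interval contains some $\theta\neq s_k$, so (IC) gives
\[
p_k-p_1\leq4s_k-s_k(\theta-s_k)^2<4s_k=F(s_k,s_k)-F(s_k,s_1).
\]
The user with demand $s_k$ thus strictly prefers the $k$th quality to the first. The first interval must then avoid all of $1/L,\ldots,(L-1)/L$. This is impossible for a subinterval of $[0,1]$ of length $2/L$.\qed

\section{Conclusion and future work}
For scalar demands with single crossing, we have characterized the achievable targets in both settings of~\cite{gan}. For vector demands under $(c1)$--$(c3)$, we have shown that it is enough to test each quality separately against the sum of the margins, with a quadratic correction for smooth twisted budgets.

Two questions remain. Our worst-case examples have their qualities on a line, and it would be useful to know how far the sum of the margins can be reduced for well-spread qualities. We have also not optimized the constant $K$, and we do not know whether a bound independent of $L$ holds in higher dimensions when the mixed derivative of the budget is merely continuous.

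\end{document}
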